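# On Combining a Compressive Ensemble: How Few Members Determine the Infinite Ensemble Precision Matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A singular $d\times d$ covariance can be turned into a precision matrix by averaging the inverses of infinitely many $k$-dimensional random projections of it. Kabán showed, under assumptions on the rank and the condition number, that an average of $\mathcal O(d/\epsilon^{2+2/\eta})$ members comes within $\epsilon$ of this limit. Averaging cannot bring the exponent of $1/\epsilon$ below 2. We keep the same independent Gaussian members and the same compressed observations, but combine them differently. Then $\mathcal O(d/(k\epsilon))$ members suffice, in relative spectral norm, for every spectrum and every rank $\rho\ge k+2$. With $\mathcal O(d\rho/k^2)$ members the limit is recovered exactly with high probability. We also prove a matching lower bound, valid for every combination rule and every data-independent choice of projections. The main ingredients are a dimension-free perturbation bound for the infinite ensemble, and a null space bound that exploits the dependent off-diagonal entries of the projected covariances.

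**Keywords:** Compressive Ensembles, Precision Matrix, Random Matrix Theory, Low-Rank Recovery, Minimax Rates

## 1. Introduction

When there are fewer observations than features, the sample covariance has no inverse. Marzetta et al. (2011) proposed to project it at random to a dimension in which it is invertible, invert it there, and average over the projections. The same matrix governs ensembles of compressive discriminants (Durrant & Kabán, 2015) and regressors (Thanei et al., 2017). The scheme is attractive when data are acquired in compressed form, because each member needs only a small projected covariance. In that setting every member costs a further acquisition, so one wants as few of them as possible.

Let $M$ be a $d\times d$ positive semi-definite matrix of rank $\rho\ge k+2$. Let $R,R_1,\dots,R_m$ be independent $k\times d$ matrices with i.i.d. standard Gaussian entries. The infinite ensemble and its finite average are

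$$\mathrm{ic}_k(M)=\mathrm E[R^T(RMR^T)^{-1}R],\qquad \hat{\mathrm{ic}}_k(M)=\frac1m\sum_{i=1}^mR_i^T(R_iMR_i^T)^{-1}R_i. \tag{1}$$

A *combination rule* is any matrix-valued function $Z$ of the pairs $(R_i,R_iMR_i^T)$, $i\le m$. We measure its error by

$$\mathrm{err}(Z)=\big\|\mathrm{ic}_k(M)^{-1/2}\,Z\,\mathrm{ic}_k(M)^{-1/2}-I_d\big\|\ \ge\ \frac{\|Z-\mathrm{ic}_k(M)\|}{\|\mathrm{ic}_k(M)\|}, \tag{2}$$

where $\|\cdot\|$ is the spectral norm. How many members are needed for an error of at most $\epsilon$?

Kabán (2017, Theorem 8 and Corollary 10) proved that $m\ge C d/\epsilon^{2+2/\eta}$ suffices in expectation for the average. Here $\eta>0$ is a tail exponent on which $C$ depends. The result takes $k$ fixed and the non-zero eigenvalues of $M$ comparable. It also needs a tail condition, which holds when $\rho-k+1=\Omega(\log(d-\rho))$. Kabán (2020) gives $\mathcal O(d)$ bounds for both the covariance and the inverse covariance approximator. The limit itself, and the behaviour of a single member, have been studied in the sketching literature (Dereziński & Rebrova, 2022; LeJeune et al., 2022).

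A sharper analysis of the average cannot get past the Monte Carlo order $d/(k\epsilon^2)$ (Remark 12). We show that this obstacle comes from averaging, and that the members carry more information than their average uses. For an explicit rule,

$$m\ \ge\ C\,\frac dk\,\min\Big\{\frac1\epsilon,\ \frac\rho k\Big\} \tag{3}$$

suffices with high probability, where $C$ is absolute and nothing further is assumed about $M$ or $k$. Over the class of all singular matrices, no rule does better by more than a constant factor.

The closest methods come from low-rank recovery with rank-one measurements $g^TMg$ (Cai & Zhang, 2015; Kueng et al., 2017). In particular, Kabanava et al. (2016, Theorem 4) show that, given $\mathcal O(dr)$ independent such measurements, every consistent positive semi-definite matrix is close to $M$ in the nuclear and Frobenius norms. The error is controlled by the eigenvalues beyond the $r$-th. Results of this kind apply to the $k$ diagonal entries of each $R_iMR_i^T$, and so require order $dr/k$ members. To reach (3) we need $dr/k^2$ members, a bound in spectral norm, and a way to transfer that bound to $\mathrm{ic}_k$ without losing a factor of the dimension.

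Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, while numbered constants are fixed. Eigenvalues $\lambda_l$ and singular values $\sigma_l$ are in decreasing order. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $A^+$ for the pseudo-inverse, and

$$T_s(M)=\sum_{l>s}\lambda_l(M).$$

## 2. Technical ingredients

### 2.1. A perturbation bound for the infinite ensemble

The first lemma identifies what must be learned about $M$. It is enough to know $M$ in spectral norm, together with its trace.

**Lemma 1 (Stability of the infinite ensemble)** *Let $M,M'\succeq0$, $H=M'-M$, and $T=\min\{T_{2k+3}(M),T_{2k+3}(M')\}>0$. Then*

$$e^{-\delta}\,\mathrm{ic}_k(M)\preceq \mathrm{ic}_k(M')\preceq e^{\delta}\,\mathrm{ic}_k(M),\qquad \delta=\frac{|\mathrm{Tr}H|+(5k+9)\|H\|}{T}.$$

**Remark 2** *The two matrices may have different ranks and ranges. The bound involves neither $d$ nor a condition number.*

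### 2.2. The null space of a batch of projections

Put $h=\max\{1,\lfloor k/2\rfloor\}$, so that $k/3\le h\le k$. For $k\ge2$, let $G$ and $G'$ be the first $h$ and the next $h$ rows of one member. For $k=1$, take two members and put $G,G'=(R_1\pm R_2)/\sqrt2$. In both cases $G$ and $G'$ are independent $h\times d$ standard Gaussian matrices, and the observations determine $GMG'^T$ and $\mathrm{Tr}(GMG^T+G'MG'^T)$.

A *batch* consists of $n$ independent such pairs $(G_i,G_i')$. Let

$$L=\frac{nh}{d},\qquad \Gamma=\frac1{2nh}\sum_{i=1}^n(G_i^TG_i+G_i'^TG_i').$$

The *sketch* of $M$ on the batch consists of the matrices $G_iMG_i'^T$ and the number $\mathrm{Tr}(\Gamma M)$. It is linear in $M$, so the sketch of $M$ minus any known matrix is also available.

For a constant $\gamma$, let $j=\lfloor\gamma h\rfloor$, which may be zero, and

$$S(H)=\Big(\sum_l\min\{\sigma_l(H),\sigma_{j+1}(H)\}^2\Big)^{1/2}.$$

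**Definition 3 (Good batch)** *A batch is good, with constants $\gamma$ and $C_0$, if $\|\Gamma-I_d\|\le1/4$ and every $d\times d$ matrix $H$ with $G_iHG_i'^T=0$ for all $i$ satisfies*

$$\sum_{l\le j}\sigma_l(H)+\sqrt h\,S(H)\le \frac{C_0}{\sqrt L}\|H\|_*. \tag{4}$$

**Lemma 4** *There are absolute constants $\gamma\in(0,10^{-3}]$ and $C_0,L_0\ge1$ such that, for $L\ge L_0$, a batch is good with probability at least $1-Ce^{-cnh}$.*

We fix these values of $\gamma$ and $C_0$. The constant $L_0$ will be enlarged finitely many times.

### 2.3. Tools from random matrix theory

We use the following published facts.

**(F1)** An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$. For $b\ge a$, the singular values of a $b\times a$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, except with probability $2e^{-t^2/2}$.

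**(F2)** For an $h\times d$ standard Gaussian $G$ and a fixed $D$, we have $\mathrm E\|GD\|\le\|D\|_F+\sqrt h\|D\|$. For a $b\times a$ standard Gaussian $G$ with $b\ge a+4$, and $t\ge1$,
$$\Pr\Big\{\|G^+\|\ge \frac{e\sqrt b}{b-a+1}\,t\Big\}\le t^{-(b-a+1)}.$$
See Halko et al. (2011, Propositions 10.1 and 10.4).

**(F3)** In $\mathbb R^{d\times d}$, the nuclear unit ball is covered by $e^{Cd/t^2}$ Frobenius balls of radius $t$. The Frobenius unit ball is covered by $e^{Cd/t^2}$ spectral balls of radius $t$. These are the Sudakov and dual Sudakov inequalities (Ledoux & Talagrand, 1991, Section 3.3).

**(F4)** For an absolute $c_0>0$ and $1\le s<b$, there are at least $e^{s(b-s)}$ orthogonal projections of rank $s$ in $\mathbb R^b$ at mutual spectral distance at least $c_0$ (Szarek, 1998).

Volumetric nets and the Bernstein, Hanson–Wright and Davis–Kahan inequalities are used as in Vershynin (2018).

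Define the norm $|D|_h=\|D\|+\|D\|_F/\sqrt h$. It is at most $2\|D\|$ when $D$ has rank at most $h$. Applying (F1) and (F2) first to $G$ and then to $G'$ gives, for $p\ge1$,

$$\big\|\,\|GD\|\,\big\|_{L^p}\le C\sqrt{h+p}\,|D|_h,\qquad \big\|\,\|GDG'^T\|\,\big\|_{L^p}\le C(h+p)|D|_h. \tag{5}$$

If $j\ge1$, then $h\ge1000$. In that case (F2) gives, for a fixed $U$ with $j$ orthonormal columns,

$$\big\|\,\|(GU)^+\|\,\big\|_{L^{h/4}}\le C/\sqrt h. \tag{6}$$

## 3. Bounding the ensemble size

From the $m$ members, form four independent batches of size $n=\lfloor m/8\rfloor$. Assume $m\ge Cd/k$, so that $L\ge L_0$ and $L$ is of order $mk/d$. Set

$$r=\Big\lfloor \frac{hL}{64C_0^2}\Big\rfloor .$$

For large enough $L_0$ we have $r\ge\max\{4k+6,\ cmk^2/d\}$.

The rule $\widetilde{\mathrm{ic}}_k$ is defined below. In each step, $G_i$, $G_i'$ and $\Gamma$ refer to the batch in use. The constants $C_1,\dots,C_4$ are supplied by Lemmas 5–7.

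**Step 0.** If batch 1 is not good, output $0$.

**Step 1 (batch 1).** Let $M_1$ be the positive semi-definite matrix of least Frobenius norm with the same sketch as $M$. Put
$$\hat T=T_r(M_1),\qquad \tau=\frac{C_1\hat T}{h\sqrt L},\qquad \alpha=\frac{C_4\tau}{\sqrt L}.$$
If $\hat T=0$, set $\tilde M=M_1$ and output $\mathrm{ic}_k(\tilde M)$.

**Step 2 (batches 2 and 3).** If $j=0$, put $M_2=M_1$. Otherwise let $B_i=G_i(M-M_1)G_i'^T$. On batch 2, form
$$\Omega=\frac1n\sum_iG_i^T(B_iB_i^T+h^2\tau^2I_h)^{-1}G_i,$$
and let $\hat U$ consist of orthonormal eigenvectors for its $j$ smallest eigenvalues. On batch 3, form
$$Q=\frac1n\sum_i(G_i\hat U)^+B_i\big((G_i'\hat U)^+\big)^T,\qquad M_2=M_1+\tfrac12\hat U(Q+Q^T)\hat U^T.$$

**Step 3 (batch 4).** With $D=M-M_2$ and $B_i=G_iDG_i'^T$, form
$$\hat D=\frac1{nh^2}\sum_iG_i^TB_iG_i'\ \mathbf 1\{\|B_i\|\le C_3h\tau\sqrt L\}.$$

**Step 4.** Let $M_3$ be the positive semi-definite matrix of least Frobenius norm satisfying

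$$\|M_3-M_2-\hat D\|\le\alpha,\qquad |\mathrm{Tr}(M_3-M_2)-\mathrm{Tr}(\Gamma D)|\le h\alpha,\qquad \|M_3-M_1\|\le4\hat T, \tag{7}$$

with $\Gamma$ from batch 4. If there is no such matrix, put $M_3=M_1$. Set $\tilde M=M_3+(\alpha/d)I_d$ and output $\mathrm{ic}_k(\tilde M)$.

The rule sees $M$ only through its sketches. It does not need to know $\rho$, $\epsilon$ or the scale of $M$.

### 3.1. Roadmap

Lemma 5 shows that Step 1 leaves a residual of size $\tau$, apart from at most $j$ outlying eigenvalues. Lemma 6 shows that Step 2 removes these. It locates them through $\Omega$, a regularised compressive ensemble of the residual. Lemma 7 then applies a Monte Carlo estimate to a residual that is already of order $L^{-1/2}$, which leaves an error of order $L^{-1}$. Finally, Lemma 1 carries this accuracy over to $\mathrm{ic}_k$. Section 4 shows that the resulting rate is optimal.

Three devices are borrowed. Recovery by positive semi-definite feasibility follows Demanet & Hand (2014) and Kabanava et al. (2016). The use of fresh batches on successive residuals follows Gross (2011). Truncated back-projections are used in phase retrieval (Chen & Candès, 2017).

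### 3.2. Reducing the residual in three stages

**Lemma 5** *If batch 1 is good, then*
$$\|M-M_1\|_*\le4\min\{T_r(M),\hat T\},\qquad \hat T\le5T_r(M).$$
*Moreover, for a suitable $C_1$, we can write $M-M_1=H_0+H_1$ with $H_0,H_1$ symmetric, $\mathrm{rank}(H_0)\le j$ and $|H_1|_h\le\tau$.*

**Lemma 6** *Suppose that batch 1 is good and $\hat T>0$. For a suitable $C_2$, with probability at least $1-C(nh)^{-4}$ over batches 2 and 3,*
$$|M-M_2|_h\le C_2\tau.$$

**Lemma 7** *Suppose that $\tau>0$ and $|D|_h\le C_2\tau$. For suitable $C_3$ and $C_4$, with probability at least $1-3e^{-d}$ over batch 4,*
$$\|\hat D-D\|\le\alpha,\qquad|\mathrm{Tr}(\Gamma D)-\mathrm{Tr}D|\le h\alpha.$$

### 3.3. Main result

**Theorem 8** *Let $k\ge1$, let $M\succeq0$ have rank at least $k+2$, and let $m\ge Cd/k$. Let $r\ge cmk^2/d$ be as above.*

*(i) With probability at least $1-C(mk)^{-4}$,*

$$\|\tilde M-M\|\le C\,\frac{T_r(M)}r\qquad\text{and}\qquad \mathrm{err}(\widetilde{\mathrm{ic}}_k)\le C\,\frac d{mk}\cdot\frac{T_r(M)}{T_{2k+3}(M)}\le C\,\frac{d}{mk}, \tag{8}$$

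*where $0/0$ is read as $0$.*

*(ii) $\mathrm E[\mathrm{err}(\widetilde{\mathrm{ic}}_k)]\le Cd/(mk)$.*

**Remark 9** *The rule adapts to the spectrum. If the non-zero eigenvalues satisfy $\lambda_l\asymp l^{-a}$ with $a>1$, then (8) gives an error of order $(d/(mk))^a$.*

*Step 0 depends only on the projections. It is needed only for (ii), and can be omitted in (i). The other steps consist of two semidefinite programmes, linear algebra, and the evaluation of $\mathrm{ic}_k$ at a known matrix, which needs no access to the data. The theorem concerns the number of members. We claim no gain in running time, and our constants are large.*

**Corollary 10 (Sufficient ensemble size)** *Let $M\succeq0$ have rank $\rho\ge k+2$, and let $\epsilon\in(0,1)$. Then*

$$\mathrm E\big[\|\widetilde{\mathrm{ic}}_k-\mathrm{ic}_k(M)\|\big]\le\epsilon\,\|\mathrm{ic}_k(M)\|\qquad\text{whenever}\qquad m\ge C\,\frac{d}{k\epsilon}.$$

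*If $m\ge Cd\rho/k^2$, then $\widetilde{\mathrm{ic}}_k=\mathrm{ic}_k(M)$ with probability at least $1-Ce^{-cmk}$. Under (3), $\mathrm{err}(\widetilde{\mathrm{ic}}_k)\le\epsilon$ with probability at least $1-C(mk)^{-4}$.*

Compared with Corollary 10 of Kabán (2017), the exponent of $1/\epsilon$ falls from $2+2/\eta$ to $1$, and a factor $k$ is gained. The assumptions on the tails and on the condition number are no longer needed. All proofs are in the Appendix.

## 4. Demonstration of tightness

The lower bound allows arbitrary projections, which may be dependent or non-Gaussian. It uses the weaker of the two errors in (2).

**Theorem 11 (Necessary ensemble size)** *Let $d\ge Ck$ and $0<\epsilon\le c$. Let the $k\times d$ matrices $R_1,\dots,R_m$ have any joint distribution that does not depend on $M$. Suppose that a measurable, possibly randomised, combination rule $Z$ satisfies*
$$\Pr\{\|Z-\mathrm{ic}_k(M)\|\le\epsilon\|\mathrm{ic}_k(M)\|\}\ge\tfrac12$$
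*for every singular $M\succeq0$ of rank at least $k+2$. Then*
$$m\ge c\,\frac dk\,\min\Big\{\frac1\epsilon,\ \frac dk\Big\}.$$

This matches (3) over the class of all singular matrices. The proof superposes codewords at geometrically decreasing scales, an idea of Do Ba et al. (2010). We handle the unlimited precision of the observations by an entropy bound for self-similar measures, of the kind underlying the dimension formula of Feng & Hu (2009).

**Remark 12 (The average cannot attain this rate)** *If $M$ is an orthogonal projection of rank $\rho$, with $2k+2\le\rho<d$, then*
$$\mathrm E\|\hat{\mathrm{ic}}_k(M)-\mathrm{ic}_k(M)\|\ge c\sqrt{\frac{d-\rho}{mk}}\ \|\mathrm{ic}_k(M)\|.$$
*For example, take $\rho=4k\le d/2$. The average needs $\Omega(d/(k\epsilon^2))$ members, whereas $\mathcal O(d/k)$ members give the limit exactly with high probability.*

## 5. Conclusions and future work

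We have determined, up to absolute constants, how many compressed covariances are needed to approximate the infinite ensemble precision matrix of an arbitrary singular covariance. Independent Gaussian projections are optimal for this purpose among data-independent designs. Their average is not an optimal combination: its error can decay as slowly as $m^{-1/2}$, while the same members support the rate $m^{-1}$.

Theorem 11 does not cover projections chosen adaptively, and its hard instances do not have a prescribed rank. We do not know whether (3) remains necessary in those two settings. It would also be useful to have a rule with the same guarantee that avoids sample splitting and has practical constants.

## Appendix: Proofs

### A.1. Proof of Lemma 1

Write $X=R^TA^{-1}R$ with $A=RMR^T$. We first show that, if $T_{2k+3}(M)>0$, then every symmetric $H$ satisfies

$$\pm\mathrm E[XHX]\preceq\frac{|\mathrm{Tr}H|+(5k+9)\|H\|}{T_{2k+3}(M)}\ \mathrm E[X]. \tag{9}$$

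By rotation invariance, take $M=\mathrm{diag}(\lambda)$. Let $g_a$ be the columns of $R$, so that $A=\sum_a\lambda_ag_ag_a^T$ and $X_{ia}=g_i^TA^{-1}g_a$. The rank is at least $k+5$, so by (F2) $\|A^{-1}\|$ has finite moments of every order below 3.

**Second moments of a row.** Fix $i$ and put
$$y=A^{-1}g_i,\qquad b_i=\mathrm E\|y\|^2,\qquad w_{ia}=\mathrm EX_{ia}^2.$$
The Jacobian of $y$ with respect to $g_a$ is

$$J_a=\delta_{ia}A^{-1}-\lambda_a(X_{ia}A^{-1}+A^{-1}g_ay^T). \tag{10}$$

Given the other columns, $A$ is almost surely bounded below by a fixed positive definite matrix. We may therefore integrate by parts in $g_a$. Since $X_{ia}=g_a^Ty$,
$$w_{ia}=\mathrm E\,\mathrm{div}_{g_a}(X_{ia}y)=\mathrm E[\|y\|^2+X_{ia}\mathrm{Tr}J_a+g_a^TJ_ay].$$
Substituting (10) gives

$$w_{ia}=b_i-\mathrm E[\lambda_a\Phi_a]+\delta_{ia}\mathrm E[X_{ii}\mathrm{Tr}A^{-1}+\|y\|^2], \tag{11}$$

where
$$\Phi_a=X_{ia}^2\mathrm{Tr}A^{-1}+2X_{ia}\,g_a^TA^{-1}y+X_{aa}\|y\|^2.$$

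We have $\Phi_a\ge0$, because $(g_a^TA^{-1}y)^2\le X_{aa}\|y\|^2\mathrm{Tr}A^{-1}$. From $\sum_a\lambda_ag_ag_a^T=A$ we also get
$$\sum_a\lambda_aX_{ia}^2=X_{ii},\qquad \sum_a\lambda_a\Phi_a=X_{ii}\mathrm{Tr}A^{-1}+(k+2)\|y\|^2.$$
In particular, all terms of (11) are integrable. It follows that
$$w_{ia}\le b_i\quad(a\ne i),\qquad \sum_aw_{ia}=(d-k-1)b_i.$$

Next let $t=\|g_i\|^2$, and condition on the direction of $g_i$ and on the other columns. By the Sherman–Morrison formula, $\|y\|^2=t\phi(t)$ with $\phi$ non-increasing. The size-biased version of $\chi_k^2$ is $\chi^2_{k+2}$, so Chebyshev's association inequality gives
$$w_{ii}\le\mathrm E[t^2\phi(t)]\le(k+2)\mathrm E[t\phi(t)]=(k+2)b_i.$$

Put $z_a=1-w_{ia}/b_i$ for $a\neq i$, and $z_i=1$. Then $z_a\in[0,1]$ and $\sum_az_a=k+1+w_{ii}/b_i\le2k+3$. Hence

$$\mathrm EX_{ii}=\sum_a\lambda_aw_{ia}\ge b_i\sum_a\lambda_a(1-z_a)\ge b_i\,T_{2k+3}(M). \tag{12}$$

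**Proof of (9).** Changing the signs of columns of $R$ shows that $\mathrm EX$ is diagonal, and that
$$\mathrm E[XHX]=\Psi\circ H+\mathrm{diag}_i\Big(\sum_{a\ne i}H_{aa}w_{ia}-H_{ii}w_{ii}\Big),\qquad \Psi_{il}=\mathrm E[X_{ii}X_{ll}+X_{il}^2].$$
Here $\circ$ is the entrywise product. By the Schur product theorem, $\Psi\succeq0$ and
$$\pm\Psi\circ H\preceq\|H\|\,\mathrm{diag}(\Psi_{ii})\preceq(2k+4)\|H\|\,\mathrm{diag}(b_i).$$
The $i$-th entry of the diagonal term equals $b_i(\mathrm{Tr}H-\sum_aH_{aa}z_a)-H_{ii}w_{ii}$. Its modulus is at most $b_i(|\mathrm{Tr}H|+(3k+5)\|H\|)$. Together with (12), this proves (9).

**Integration.** Let $M_t=M+tH$ for $t\in[0,1]$. The function $T_{2k+3}$ is concave by Ky Fan's principle, so $T_{2k+3}(M_t)\ge T$. We have $\frac{d}{dt}\mathrm{ic}_k(M_t)=-\mathrm E[X_tHX_t]$. Differentiation under the expectation is justified because $M_t\succeq M/2$ or $M_t\succeq M'/2$. By (9),
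$$\Big|\frac d{dt}\log v^T\mathrm{ic}_k(M_t)v\Big|\le\delta\qquad\text{for every }v\ne0,$$
and integrating over $t$ finishes the proof. ∎

### A.2. Proof of Lemma 4

Let $\mathbf G$ and $\mathbf G'$ be the $nh\times d$ stacks of the $G_i$ and the $G_i'$. By (F1), $\|\Gamma-I\|\le1/4$ except with probability $2e^{-cnh}$. On that event,

$$\|\mathbf G\|,\ \|\mathbf G'\|\le2\sqrt{nh}. \tag{13}$$

We study the seminorm
$$F(H)=\frac1{nh}\sum_i\|G_iHG_i'^T\|_*.$$

**(a) Matrices of rank at most $j$.** We claim that, for small $\gamma$ and except with probability $Ce^{-cnh}$,

$$F(H)\ge\tfrac12\|H\|_*\quad\text{for all $H$ of rank at most $j$.} \tag{14}$$

Assume $j\ge1$. For $U$ with $s\le j$ orthonormal columns, define
$$\Delta(U)^2=\frac1n\sum_i\sum_{l\le s}\big(\sigma_l(G_iU/\sqrt h)-1\big)^2.$$
Then
$$\mathrm E\Delta(U)^2\le\mathrm E\|U^TG^TGU/h-I\|_F^2=s(s+1)/h\le2\gamma s.$$
The vector of singular values is 1-Lipschitz in the Frobenius norm. Hence $\Delta(U)$ is $(nh)^{-1/2}$-Lipschitz in $\mathbf G$, and
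$$\Pr\{\Delta(U)>3\sqrt{\gamma s}\}\le e^{-\gamma snh/2}.$$
Under (13) we also have $|\Delta(U)-\Delta(U')|\le2\sqrt s\|U-U'\|$.

Take a $\sqrt\gamma$-net of such $U$ in spectral norm, of size at most $(3/\sqrt\gamma)^{ds}$, and a union bound over the net and over $s$. If $L_0$ is large in terms of $\gamma$, then outside an event of probability $Ce^{-\gamma nh/4}$, and under (13),

$$\Delta(U)^2\le25\gamma s\quad\text{for all $s\le j$ and all $U$.} \tag{15}$$

The same holds for $\mathbf G'$.

Now let $H=U\Sigma V^T$ be a singular value decomposition with $j$ columns, and put $\beta=\sqrt\gamma$. Let $\Theta_i$ and $\Theta'_i$ be the upper triangular factors, with positive diagonals, in the QR decompositions of
$$\begin{bmatrix}G_iU/\sqrt h\\ \sqrt\beta\, I_j\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}G'_iV/\sqrt h\\ \sqrt\beta\, I_j\end{bmatrix}.$$
Write $\Theta_{i,s}$ for the leading $s\times s$ block of $\Theta_i$, and $U_s$ for the first $s$ columns of $U$. The eigenvalues of $\Theta_{i,s}^T\Theta_{i,s}$ are $x_l=a_l^2+\beta$, where $a_l=\sigma_l(G_iU_s/\sqrt h)$. Applying $t\ge1+\log t$ to the diagonal entries of $\Theta_{i,s}$ gives
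$$\|\Theta_{i,s}-I\|_F^2\le\sum_l(x_l-1-\log x_l)\le\sum_l\frac{(x_l-1)^2}{x_l}\le\sum_l\Big(\frac{4(a_l-1)^2}\beta+2\beta\Big).$$
The last step uses $(a_l+1)^2\le2x_l/\beta$.

By (15), the average of this bound over $i$ is at most $102\beta s$, and likewise for $\Theta'_{i,s}$. If $102\beta\le1$, the Cauchy–Schwarz inequality yields
$$\frac1n\sum_i\mathrm{Tr}(\Theta_{i,s}\Theta_{i,s}'^T)\ge(1-3\sqrt{102\beta})\,s.$$
By triangularity,
$$\mathrm{Tr}(\Theta_i\Sigma\Theta_i'^T)=\sum_{s\le j}(\sigma_s(H)-\sigma_{s+1}(H))\,\mathrm{Tr}(\Theta_{i,s}\Theta_{i,s}'^T).$$
Therefore
$$(1-3\sqrt{102\beta})\|H\|_*\le\frac1n\sum_i\|\Theta_i\Sigma\Theta_i'^T\|_*\le F(H)+(4\sqrt\beta+\beta)\|H\|_*.$$
For the second inequality, restore the orthonormal QR factors and split the product into its four blocks. Expand the off-diagonal blocks in rank-one terms. Then use $\frac1n\sum_i\|G_iu\|\le2\sqrt h$ for unit $u$, which follows from (13), and its analogue for $G_i'$. Fixing $\gamma$ small enough proves (14). From now on $\gamma$ is an absolute constant.

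**(b) An upper bound for a fixed matrix $D$.** Condition on $\mathbf G$ with $\|\mathbf G\|\le2\sqrt{nh}$. The mean of $F(D)$ is at most $\frac1n\sum_i\|G_iD\|_F\le2\sqrt h\|D\|_F$. Since $\|AB\|_*\le\|A\|_F\|B\|_F$, its Lipschitz constant in $\mathbf G'$ is at most $2\|D\|_F/\sqrt{nh}$. Hence, conditionally,

$$\Pr\{F(D)>(2+2t)\sqrt h\|D\|_F\}\le e^{-t^2nh^2/2}. \tag{16}$$

**(c) A lower bound for a fixed matrix $D$.** We claim that, for all sufficiently small $\delta>0$,

$$\Pr\{F(D)<\delta\sqrt h\,S(D)\}\le(C\delta)^{cnh^2}. \tag{17}$$

We may assume that $S=S(D)>0$ and $D=\mathrm{diag}(\sigma_l)$. Put $q=j+1\in(\gamma h,h]$, $p=\lceil q/2\rceil$ and $t=q/8$. Let $\bar G$ be the first $p$ rows of $G$, and let $B=\bar GDG'^T$. By the arithmetic–geometric mean inequality,
$$\|GDG'^T\|_*\ge\|B\|_*\ge p\det(BB^T)^{1/(2p)}.$$
Let $W_{p,a}$ denote a standard $p\times p$ Wishart matrix with $a$ degrees of freedom. Then $\det(BB^T)$ is distributed as $\det(\bar GD^2\bar G^T)\det W_{p,h}$, with independent factors.

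The function $x\mapsto\mathrm E\det(\bar G\,\mathrm{diag}(x)\bar G^T)^{-t}$ is symmetric, convex and coordinatewise non-increasing on $x\ge0$. The vector with entries $\min\{\sigma_l,\sigma_q\}^2$ has sum $S^2$ and entries at most $S^2/q$. It is therefore a convex combination of vectors that have $q$ entries equal to $S^2/q$ and the rest zero. Consequently
$$\mathrm E\det(BB^T)^{-t}\le(S^2/q)^{-pt}\,\mathrm E(\det W_{p,q})^{-t}\,\mathrm E(\det W_{p,h})^{-t}\le\Big(\frac C{S^2h}\Big)^{pt}.$$
For the last step, note that for $a\ge q$ the determinant $\det W_{p,a}$ is a product of $p$ independent $\chi^2_\nu$ variables with $\nu\ge a/2$. For $t\le\nu/4$ we have $\mathrm E(\chi_\nu^2)^{-t}\le(C/\nu)^t$.

Thus the variables $Y_i=\det(B_iB_i^T)^{1/(2p)}/(S\sqrt h)$ satisfy $\mathrm EY_i^{-2pt}\le C^{2pt}$, and
$$F(D)\ge\frac\gamma2\,S\sqrt h\,\Big(\prod_iY_i\Big)^{1/n}.$$
Markov's inequality for $\prod_iY_i^{-2pt}$ gives (17), since $2pt\ge\gamma^2h^2/8$.

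**(d) Nets.** Let $N=\lceil hL\rceil$, so that $dN\le2nh^2$. Apply both parts of (F3) with $t=(2N)^{-1/2}$. This shows that the nuclear unit ball contains a $1/N$-net $\mathcal H$ in spectral norm, of size at most $e^{Cnh^2}$. Let $\mathcal U$ be a $1/4$-net of the spectral unit ball of $\mathbb R^{d\times2N}$, of size at most $9^{2dN}$. Write $H_{\le j}$ for a best rank-$j$ approximation of $H$.

Take $t$ large in (16) and $\delta$ small in (17). By a union bound, under (13) and outside an event of probability $2e^{-nh^2}$, all $H'\in\mathcal H$ and $U,V\in\mathcal U$ satisfy

$$F(H')\ge c\sqrt h\,S(H'),\qquad F(H'-H'_{\le j})\le C\sqrt h\,S(H'),\qquad F(UV^T)\le C\sqrt{hN}. \tag{18}$$

Since $F(UV^T)$ is a seminorm in each factor, the last bound extends to all $\|U\|,\|V\|\le1$ at the cost of a factor 2.

Let $F(H)=0$ and $\|H\|_*=1$. Choose $H'\in\mathcal H$ such that $D=H'-H$ has $\|D\|\le1/N$. As $\|D\|_*\le2$, the matrix $ND$ is a convex combination of partial isometries of rank at most $2N$. Hence
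$$F(H')=F(D)\le C\sqrt{h/N}\le C/\sqrt L.$$
By (18), $\sqrt h\,S(H')\le C/\sqrt L$. By (14) and (18),
$$\|H'_{\le j}\|_*\le2F(H')+2F(H'-H'_{\le j})\le C/\sqrt L.$$
Finally, $\|D\|_F\le\sqrt{2/N}$. So replacing $H'$ by $H$ changes the left side of (4) by at most
$$j\|D\|+\sqrt h\,(\sqrt{j+1}\,\|D\|+\|D\|_F)\le C/\sqrt L.$$
This proves (4). ∎

### A.3. Proof of Lemma 5

The matrix $H=M-M_1$ has zero sketch. Therefore
$$|\mathrm{Tr}H|=|\mathrm{Tr}((I-\Gamma)H)|\le\|H\|_*/4.$$
Since $r\ge h$, (4) gives
$$\sum_{l\le r}\sigma_l(H)\le\sum_{l\le j}\sigma_l(H)+\sqrt r\,S(H)\le C_0\sqrt{\frac r{hL}}\,\|H\|_*\le\frac{\|H\|_*}8.$$

Now $H\preceq M$ implies $\lambda_l(H)\le\lambda_l(M)$. So the positive part $H_+$ has trace at most $\|H\|_*/8+T_r(M)$. It follows that
$$\|H\|_*=2\,\mathrm{Tr}H_+-\mathrm{Tr}H\le\tfrac12\|H\|_*+2T_r(M),$$
that is, $\|H\|_*\le4T_r(M)$. Exchanging $M$ and $M_1$ gives $\|H\|_*\le4\hat T$. Also $\hat T\le T_r(M)+\|H\|_*\le5T_r(M)$.

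Let $H_0$ retain the $j$ eigenvalues of $H$ of largest modulus, and put $H_1=H-H_0$. Then $\|H_1\|\le S(H)/\sqrt{j+1}$ and $\|H_1\|_F\le S(H)$. By (4), $|H_1|_h\le\tau$ holds with $C_1=4C_0(1+\gamma^{-1/2})$. ∎

### A.4. Proof of Lemma 6

For $j=0$ the claim is contained in Lemma 5. So let $j\ge1$, which implies $h\ge1000$.

We use the following observation twice. If $Y_i\ge0$ are i.i.d. with $\|Y_i\|_{L^{h/16}}\le a$, then

$$\Pr\Big\{\frac1n\sum_iY_i>5a\Big\}\le C(nh)^{-4}. \tag{19}$$

To see this, take $a=1$ and $Y'_i=Y_i\mathbf 1\{Y_i>e\}$. Then $\mathrm EY_i'\le1$ and $\mathrm E(Y_i')^8\le e^{8-h/16}$. By the Marcinkiewicz–Zygmund inequality, the average of the $Y_i'$ has eighth central moment at most $Cn^{-4}e^{-h/16}$. Markov's inequality gives (19), since $e+2<5$.

**Locating the outliers.** Let $U$ have $j$ orthonormal columns whose span contains the range of $H_0$. On batch 2, put
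$$E_i=G_iH_1G_i'^T,\qquad V_i=B_iB_i^T+h^2\tau^2I.$$
Let $N_i$ be the orthogonal projection onto the complement of the range of $G_iU$. Then $N_iB_i=N_iE_i$.

By (5), $\Pr\{\|E_i\|>Ch\tau\}\le e^{-h}$. So, except with probability $2^ne^{-nh/2}$, at least $n/2$ indices have $\|E_i\|\le Ch\tau$. For those indices $\|N_iV_iN_i\|\le Ch^2\tau^2$, which is equivalent to $N_i\preceq Ch^2\tau^2V_i^{-1}$.

The projection $N_i$ is independent of $G_i(I-UU^T)$. Hence, for a fixed set $\mathcal I$ of at least $n/2$ indices, $\sum_{i\in\mathcal I}G_i^TN_iG_i$ is a standard Wishart matrix on the complement of the range of $U$. It has at least $nh/4$ degrees of freedom. If $L\ge64$, then by (F1) it dominates $(nh/16)(I-UU^T)$, except with probability $2e^{-nh/128}$.

As $h\ge1000$, we can take a union bound over all $\mathcal I$. We conclude that, except with probability $Ce^{-cnh}$,
$$\Omega\succeq\frac{c}{h\tau^2}(I-UU^T).$$
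So at most $j$ eigenvalues of $\Omega$ lie below $c/(h\tau^2)$. With $\hat P=\hat U\hat U^T$, this gives $I-\hat P\preceq Ch\tau^2\Omega$.

On the other hand, $G_iH_0=(B_i-E_i)((G_i'U)^+)^TU^T$. We also have $\|V_i^{-1/2}B_i\|\le1$ and $\|V_i^{-1/2}\|\le1/(h\tau)$. Therefore
$$\|(I-\hat P)H_0\|^2\le Ch\tau^2\|H_0\Omega H_0\|\le \frac{C\tau^2}n\sum_ih\Big(1+\frac{\|E_i\|}{h\tau}\Big)^2\|(G_i'U)^+\|^2.$$
By (5), (6) and the Cauchy–Schwarz inequality, the summands have $L^{h/16}$ norm at most $C$. Hence (19) gives $\|(I-\hat P)H_0\|\le C\tau$, except with probability $C(nh)^{-4}$.

**Removing the outliers.** On this event, $H_0-\hat PH_0\hat P$ has rank at most $2j\le h$ and norm at most $C\tau$. So $H_2=M-M_1-\hat PH_0\hat P$ satisfies $|H_2|_h\le C\tau$.

Batch 3 is independent of $\hat U$ and $H_2$. On it,
$$\|Q-\hat U^TH_0\hat U\|\le\frac1n\sum_i\|(G_i\hat U)^+\|\,\|G_iH_2G_i'^T\|\,\|(G_i'\hat U)^+\|.$$
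By (5), (6), Hölder's inequality and (19), the right side is at most $C\tau$, except with probability $C(nh)^{-4}$. Then $M-M_2$ differs from $H_2$ by a matrix of rank at most $j$ and norm at most $C\tau$. ∎

### A.5. Proof of Lemma 7

Rescale so that $\tau=1$. Let $\mathcal G$ be the event $\|GDG'^T\|\le C_3h\sqrt L$. By (5) with $p=2h$, we can fix $C_3$ so that
$$\Pr(\mathcal G^c)\le(e\sqrt L)^{-2h}\le e^{-h}/L.$$
Fix unit vectors $u,v$. Put $W=G^TG/h$ and $W'=G'^TG'/h$, and let
$$\xi=u^TWDW'v,\qquad\mu=\mathrm E\xi=u^TDv,\qquad\zeta=\xi\mathbf 1_{\mathcal G}-\mu.$$
Then $u^T(\hat D-D)v$ is the average of $n$ independent copies of $\zeta$.

**Moments.** Let $1\le p\le4h$. For fixed $x,y$, Bernstein's inequality gives
$$\|x^T(W-I)y\|_{L^p}\le C\sqrt{p/h}\,\|x\|\|y\|.$$
By (5), the quantity $\|DW'v\|\le\|DG'^T\|\|G'v\|/h$ has $L^p$ norm at most $C$. Since
$$\xi-\mu=u^T(W-I)DW'v+u^TD(W'-I)v,$$
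we get $\|\xi-\mu\|_{L^p}\le C\sqrt{p/h}$. Also $\|\mathbf 1_{\mathcal G^c}\|_{L^p}\le e^{-h/p}\le\sqrt{p/h}$.

For larger $p$ we use $|\xi\mathbf 1_{\mathcal G}|\le C_3\sqrt L\,\|Gu\|\|G'v\|/h$. Altogether,
$$\|\zeta\|_{L^p}\le C\sqrt{p/h}\quad(p\le4h),\qquad\|\zeta\|_{L^p}\le C\sqrt L\,p/h\quad(p>4h).$$
The bias satisfies $|\mathrm E\zeta|\le\|\xi\|_{L^2}\Pr(\mathcal G^c)^{1/2}\le C/\sqrt L$.

**Chernoff bound.** Let $\lambda=c_1h/\sqrt L$, with $c_1$ a small constant. Summing the exponential series with the moment bounds above gives $\mathrm Ee^{2\lambda|\zeta|}\le Ce^{Ch/L}$. From $e^x\le1+x+x^2e^{|x|}$ we obtain
$$\mathrm Ee^{\lambda\zeta}\le1+\lambda|\mathrm E\zeta|+\lambda^2\|\zeta\|_{L^4}^2\big(\mathrm Ee^{2\lambda|\zeta|}\big)^{1/2}\le1+\frac{Ch}Le^{Ch/L}\le e^{C'h/L}.$$
Since $nh/L=d$, it follows that
$$\Pr\{u^T(\hat D-D)v>t/\sqrt L\}\le e^{-(c_1t-C')d}.$$
Take a union bound over the at most $81^d$ pairs from a $1/4$-net of the sphere. This gives $\|\hat D-D\|\le C/\sqrt L$, except with probability $e^{-d}$.

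**The trace.** By the Hanson–Wright inequality, except with probability $2e^{-d}$,
$$|\mathrm{Tr}(\Gamma D)-\mathrm{Tr}D|\le C\big(\|D\|_F/\sqrt L+\|D\|/L\big)\le C\sqrt{h/L}.$$
Both claims follow for $C_4$ large enough. ∎

### A.6. Proofs of Theorem 8 and Corollary 10

By Lemma 4, batch 1 fails to be good with probability at most $Ce^{-cnh}$, and in that case the error is 1. Assume from now on that it is good. If $\hat T=0$, then Lemma 5 gives $\tilde M=M$ and the error is 0.

Suppose that $\hat T>0$. Then $T_r(M)>0$ by Lemma 5, so $r<d$. Hence $nh=dL\le Cd^2$, which implies $e^{-d}\le C(nh)^{-4}$. The conclusions of Lemmas 6 and 7 therefore hold together, except with probability $C(nh)^{-4}$.

On that event $M$ itself satisfies the constraints (7). Hence
$$\|\tilde M-M\|\le3\alpha,\qquad|\mathrm{Tr}(\tilde M-M)|\le3h\alpha,\qquad\text{where}\quad \alpha\le\frac{CT_r(M)}{hL}.$$
This gives the first bound in (8). Moreover, for $L_0$ large,
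$$T_{2k+3}(\tilde M)\ge T_{2k+3}(M)-3h\alpha-3(2k+3)\alpha\ge\tfrac12T_{2k+3}(M).$$
So Lemma 1 applies with
$$\delta\le \frac{C\,T_r(M)}{L\,T_{2k+3}(M)}\le1,$$
and $\mathrm{err}(\widetilde{\mathrm{ic}}_k)\le e^\delta-1\le2\delta$. This proves (i).

For (ii), we must also bound the error when batch 1 is good, $\hat T>0$, and a later stage fails. The last constraint in (7) and Lemma 5 ensure that $\|M_3-M\|\le8\hat T$ always holds. Thus
$$M\preceq(1+8\hat Td/\alpha)\tilde M\preceq Cnh^2\tilde M.$$
By (1), $0\preceq\mathrm{ic}_k(\tilde M)\preceq Cnh^2\,\mathrm{ic}_k(M)$, so the error is at most $Cnh^2$. Therefore
$$\mathrm E[\mathrm{err}(\widetilde{\mathrm{ic}}_k)]\le C/L+Cnh^2(nh)^{-4}+Ce^{-cnh}\le C/L.$$

The first claim of Corollary 10 follows from (ii) and (2). If $m\ge Cd\rho/k^2$, then $r\ge\rho$ and $T_r(M)=0$. In that case Lemma 5 gives $\hat T=0$ and $\tilde M=M$ whenever batch 1 is good, which is the second claim. The third claim combines this with (i). ∎

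### A.7. Proof of Theorem 11

Let $c_2$ and $\vartheta$ be small absolute constants, chosen below, and put
$$s=\lfloor\min\{c_2k/\epsilon,\ d/3\}\rfloor.$$
The hypotheses on $d$ and $\epsilon$ ensure that $s\ge10k$.

By (F4), there is a $c_0$-separated family $\mathcal P$ of rank-$s$ projections, supported on the first $d-1$ coordinates, with $\log|\mathcal P|\ge sd/2$. Draw $P_0,P_1,\dots$ independently and uniformly from $\mathcal P$, and set
$$M=\sum_{l\ge0}\vartheta^lP_l.$$
This matrix is singular, and $\mathrm{Tr}M\le2s$. Its top $s$ eigenvalues lie in $[1,2]$, and the others lie in $[0,2\vartheta]$. By the Davis–Kahan inequality, the projection $\Pi$ onto its top $s$ eigenvectors satisfies $\|\Pi-P_0\|\le C\vartheta$.

**An accurate estimate identifies $P_0$.** Fix $M$, and use its eigenbasis and the notation of A.1. Integration by parts and (10) show that the eigenvalues of $\mathrm{ic}_k(M)$ are
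$$\mathrm EX_{ii}=\mathrm E\,\mathrm{Tr}J_i=\mathrm E\,\mathrm{Tr}A^{-1}-\lambda_iu_i,\qquad u_i=\mathrm E[X_{ii}\mathrm{Tr}A^{-1}+\|A^{-1}g_i\|^2].$$

We have $A\succeq W=\sum_{a\le s}g_ag_a^T$. Each diagonal entry of $W^{-1}$ is distributed as $1/\chi^2_{s-k+1}$. Hence
$$\|\mathrm{ic}_k(M)\|\le\mathrm E\,\mathrm{Tr}W^{-1}\le2k/s.$$
For $i>s$, the column $g_i$ is independent of $W$, and $\|A^{-1}g_i\|^2\le X_{ii}\mathrm{Tr}A^{-1}$. So
$$u_i\le2\,\mathrm E(\mathrm{Tr}W^{-1})^2\le C(k/s)^2.$$

For $i\le s$, put $\omega=g_i/\|g_i\|$. Then
$$X_{ii}\,\mathrm{Tr}A^{-1}\ge\frac{\|g_i\|^2}{\omega^TA\omega}\cdot\frac{k^2}{\mathrm{Tr}A}.$$
The two denominators have means at most $3s$ and $2ks$. By Markov's inequality, with probability at least $0.8$ neither exceeds ten times its mean. Also $\|g_i\|^2\ge k/4$ with probability at least $1/2$. Hence $u_i\ge c(k/s)^2$.

For small $\vartheta$, it follows that $\Pi$ projects onto the bottom $s$ eigenvectors of $\mathrm{ic}_k(M)$, and that their eigenvalues are separated from the rest by at least $c(k/s)^2$. Suppose that
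$$\|Z-\mathrm{ic}_k(M)\|\le\epsilon\|\mathrm{ic}_k(M)\|\le2c_2(k/s)^2.$$
By the Davis–Kahan inequality, the corresponding spectral projection of $(Z+Z^T)/2$ is within $C(c_2+\vartheta)$ of $P_0$. Choose $c_2$ and $\vartheta$ so that this is less than $c_0/2$. Then $Z$ determines $P_0$.

By averaging, we can fix the $R_i$ and the internal randomness of the rule so that this happens with probability at least $1/2$ over $M$. The observations then form a vector $Y=\mathcal A(M)\in\mathbb R^N$, where $\mathcal A$ is a fixed linear map and $N=mk^2$. By Fano's inequality, the mutual information satisfies

$$I(P_0;Y)\ge sd/4-\log2. \tag{20}$$

**The observations carry little information on $P_0$.** We have $Y=\mathcal A(P_0)+\vartheta Y'$, where $Y'$ is a copy of $Y$ independent of $P_0$. Let $g$ be an independent standard Gaussian vector in $\mathbb R^N$, and put $\phi(\sigma)=I(Y;Y+\sigma g)$. The chain rule gives
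$$I(P_0;Y+\sigma g)=\phi(\sigma)-\phi(\sigma/\vartheta).$$
Sum this over $\sigma=\vartheta,\dots,\vartheta^J$ and use the Gaussian channel capacity bound:
$$\sum_{l=1}^JI(P_0;Y+\vartheta^lg)\le\phi(\vartheta^J)\le\frac N2\log\big(1+\vartheta^{-2J}\,\mathrm E\|Y\|^2\big).$$
Divide by $J$ and let $J\to\infty$. Mutual information is lower semicontinuous under weak convergence, so
$$I(P_0;Y)\le N\log(1/\vartheta).$$
Together with (20) this gives $mk^2\ge c\,sd$, which is the claim. ∎

### A.8. Proof of Remark 12

Take $M=\mathrm{diag}(I_\rho,0)$ and split $R_i=[P_i\ \ S_i]$ after column $\rho$. By Kabán (2017, eq. (24)), $\mathrm{ic}_k(M)$ is diagonal, with norm $k/(\rho-k-1)\le2k/\rho$. The off-diagonal block of the error is
$$\frac1m\sum_iP_i^T(P_iP_i^T)^{-1}S_i.$$
Given the $P_i$, each of its $\rho$ rows has $d-\rho$ i.i.d. centred Gaussian entries. The $\rho$ variances sum to
$$\frac1{m^2}\sum_i\mathrm{Tr}(P_iP_i^T)^{-1}\ge \frac{k^2}{\sum_i\|P_i\|_F^2}.$$
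Select the row of largest variance and apply Jensen's inequality. The expected norm of that row is at least $c\sqrt{(d-\rho)k/m}\,/\rho$, which gives the claim. ∎
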